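# THE APPROXIMATION THRESHOLD OF TWO-STAGE STOCHASTIC BILEVEL PROGRAMS WITH PAID CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic bilevel linear programs in which the leader installs continuous capacities and is paid for their use by a follower who could also do without them. We prove that the leader's revenue lies within a factor $\kappa$ of a concave function, where $\kappa$ measures how revenue changes along the circuits of the follower's own constraints. For finitely many scenarios, a deterministic polynomial-time algorithm attains a fraction $(1-\varepsilon)/\kappa$ of the optimal revenue. This holds for the optimistic and pessimistic problems and for their distributionally robust counterparts. For every rational $\kappa\ge2$, improving on $1/\kappa$ by a constant is NP-hard, even with one scenario. We also treat the capacitated facility location problem of a market entrant with binary decisions and a common margin. Without opening costs, a randomized algorithm attains half of the optimal sales up to an arbitrarily small error, and any larger constant is NP-hard. With opening costs, we determine the optimal trade-off between sales and costs.

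**Key words.** bilevel programming, stochastic programming, robust optimization, approximation algorithms

## 1. Introduction

A leader installs capacities $x\in\mathcal X$ for $d$ resources at cost $q^\top x$, where $\mathcal X\subseteq\mathbb R^d_+$ is a non-empty polytope. A random vector $\xi$ is then observed, and a follower solves

$$
\min_{y\in\mathbb R^n}\ \{c^\top y:\ Ay=b,\ Uy\le x,\ y\ge0\}. \tag{1.1}
$$

The equations are the follower's own constraints, and $Uy$ is his use of the leader's resources. The leader collects the revenue $v^\top y$. The data $A,b,c,U,v$ may be arbitrary measurable functions of $\xi$.

Let $Y^*(x,\xi)$ be the set of minimizers of (1.1), and let $\mathcal A$ be a non-empty family of distributions of $\xi$. Depending on how the follower breaks ties, the leader faces the *optimistic* problem

$$
\sup_{x\in\mathcal X}\ \inf_{\mathbb P\in\mathcal A}\ \mathbb E_{\mathbb P}\Big[\max_{y\in Y^*(x,\xi)}v^\top y\Big]-q^\top x \tag{$\mathcal O$}
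$$

or the *pessimistic* problem

$$
\sup_{x\in\mathcal X}\ \inf_{\mathbb P\in\mathcal A}\ \mathbb E_{\mathbb P}\Big[\min_{y\in Y^*(x,\xi)}v^\top y\Big]-q^\top x. \tag{$\mathcal P$}
$$

These are stochastic bilevel programs if $\mathcal A$ is a singleton, and robust bilevel programs if $\mathcal A$ contains all distributions on a scenario set. Even without uncertainty, the revenue need not be concave in $x$.

**Example 1.** *The leader owns an old plant of capacity $1$ and divides one further unit of capacity among $m$ new plants. She earns $1$ per unit sold. The old plant ships $y_0$ to a home market. New plant $i$ ships $y_i$ to the home market and exports $y_i'$. The follower solves*

$$
\max_{y,y'\ge0}\Big\{y_0+\sum_{i=1}^m(3y_i+y_i'):\ \sum_{i=0}^m y_i\le1,\ \ y_i\le\tfrac1m,\ y_i'\le1,\ y_i+y_i'\le x_i\ \ \forall i\ge1\Big\}.
$$

*The revenue equals $2-\sum_{i=1}^m\min\{x_i,1/m\}$. It is $2-1/m$ at every vertex of the simplex but only $1$ at its center, where the new plants merely take over the sales of the old one.*

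Bilevel linear programs are NP-hard, even to approximate [13, 16]. For their stochastic versions, Yanıkoğlu and Kuhn [28] used decision rules to derive a conservative bound on the pessimistic problem and a relaxation of the optimistic problem. Their leader is binary, and both bounds are mixed-integer linear programs. The gap between the bounds is known only after both have been solved, and neither problem is bracketed on its own. They named robust bilevel programs as a direction for further work. Goyal, Zhang and He [9] extended the approach to moment ambiguity. Exact algorithms for stochastic and robust models appear in [15, 17], and [2] surveys the area. Capacity planning against a cost-minimizing market is solved by mixed-integer methods in [8].

Approximation guarantees are known for particular bilevel models, including network pricing [5, 23] and competitive location under probabilistic choice [22]. If stores have unlimited capacity, a market entrant faces a maximum coverage problem [12], whose approximation threshold is $1-1/e$ [7, 19]. We are not aware of a comparable result for general linear followers of the form (1.1), or for the capacitated market entry model of [28].

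This paper determines how much revenue can be guaranteed in polynomial time, assuming that the follower can do without the leader's resources and pays for those he uses. Along a circuit of $A$, one additional unit of payment for a resource changes the total revenue by an amount in some interval $[-\beta,\alpha]$, where $\alpha\ge1$ and $\beta\ge0$. The relevant constant is

$$\kappa=1+\alpha+\beta.$$

It equals $2$ for transportation problems with a common margin. It equals $2\Delta$ when customers choose among bundles of at most $\Delta$ equally priced resources. For general matrices it can be exponentially large. Our results are as follows.

- The revenue is within a factor $\kappa$ of a concave function of $x$ (Corollary 3.2).
- For finitely many scenarios, polyhedral $\mathcal A$ and $q=0$, each of $\mathcal O$ and $\mathcal P$ has a deterministic $(1-\varepsilon)/\kappa$-approximation, computable in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem 4.3). A profit guarantee holds for $q\ne0$. A single general distribution with bounded revenues can be handled by sampling, up to an additive error (Theorem 5.1).
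- For all rational $\alpha\ge1$ and $\beta\ge0$, every constant ratio above $1/\kappa$ is NP-hard, already with one scenario (Theorem 6.2).
- For the binary market entry model of [28] with a common margin and no opening costs, the threshold for randomized algorithms is $1/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also give matching bounds with opening costs (Theorems 7.2 and 7.3).

Thus, within the class defined by $\alpha$ and $\beta$, the nominal problem and its finite-scenario stochastic and robust versions all have the same approximation threshold, under either tie-breaking rule.

Several of our tools come from other areas. Conformal circuit decompositions go back to Rockafellar [24], and $\kappa$ is related to the circuit imbalance measures of [6]. Our main inequality plays the role that smoothness plays in price-of-anarchy arguments [25, 27] and that a gradient inequality plays in continuous submodular maximization [14]. The ellipsoid method is used as in [20, 21]. Guarantees that treat revenue and linear cost separately appear in [26], and our reductions start from the label cover problem underlying Feige's theorem [7].

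Section 2 states the assumptions, and Section 3 proves the main inequality. Sections 4 and 5 develop the algorithms, and Section 6 shows that their guarantee is optimal. Section 7 treats the market entrant.

**Notation.** We write $\mathbf e_i$ for the $i$-th unit vector and $\mathbf e$ for the all-ones vector. The positive and negative parts of a vector $g$ are $g^+,g^-\ge0$. All numerical inputs to algorithms are rational. Polytopes are given by linear inequalities. Auxiliary non-negative variables in the description of $\mathcal X$ are treated as resources that the follower never uses.

## 2. Assumptions and Preliminary Results

The following assumptions are imposed for every realization of $\xi$.

**Assumption 1** (Outside Option). *The set $\{y\ge0:Ay=b\}$ is bounded and contains a point with $Uy=0$.*

**Assumption 2** (Paid Capacity). *We have $U\ge0$ and $v\ge U^\top w$ for a known vector $w\in\mathbb R^d$ with positive entries.*

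Assumption 1 makes (1.1) solvable for every $x\ge0$. Assumption 2 says that each unit of resource $i$ used by the follower brings the leader at least $w_i$. No relation between $v$ and $c$ is required.

A *circuit* of $A$ is a non-zero vector $g$ with $Ag=0$ whose support is minimal under inclusion.

**Assumption 3** (Revenue Multipliers). *There are constants $\alpha\ge1$ and $\beta\ge0$ such that*

$$
-\beta\ \le\ \frac{v^\top g}{w_i\,(Ug)_i}\ \le\ \alpha \tag{2.1}
$$

*for every circuit $g$ of $A$ and every $i$ with $(Ug)_i\neq0$.*

We call the ratios in (2.1) *multipliers*. A matrix has finitely many circuits up to scaling, so suitable constants always exist when there are finitely many scenarios. The capacity constraints $Uy\le x$ play no part in the definition of the circuits. We set

$$
\kappa_a=1+\beta+\alpha/a\quad(a>0),\qquad \kappa=\kappa_1 .
$$

**Example 2** (Transportation). *The follower meets demands at minimum cost from the stores of the leader and those of a competitor, whose capacities suffice to cover all demand. The leader earns $w_i$ per unit sold at her store $i$. The system $Ay=b$ consists of the demand equations and the competitor's capacity constraints with slacks.*

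*Up to signs, $A$ is the incidence matrix of a network with the row of one root node deleted, and all of the leader's shipments are arcs leaving the root. Circuits are cycles, and a cycle visits the root at most once. Hence $Ug$ is a multiple of some $\mathbf e_i$ or $\mathbf e_i-\mathbf e_j$, and every multiplier equals $1$ or $1-w_j/w_i$. We may take $\kappa=1+\max_iw_i/\min_iw_i$. A common margin gives $\kappa=2$.*

**Example 3** (Itineraries). *Each customer class splits its demand among a list of options. An option uses one unit each of at most $\Delta$ resources, and every class has an option that uses none. The leader earns $1$ per unit of resource used. A circuit moves demand between two options of one class, so the multipliers lie in $[1-\Delta,\Delta]$. We may take $\kappa=2\Delta$, regardless of how the options overlap.*

To treat $\mathcal O$ and $\mathcal P$ together, we fix a tie-breaking rule. Let $y(x,\xi)$ be the feasible point of (1.1) that lexicographically minimizes

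$$
\Lambda y=(c^\top y,\ \mp v^\top y,\ y_1,\dots,y_n),
$$

with the minus sign for $\mathcal O$ and the plus sign for $\mathcal P$. This point is unique and can be computed by linear programming in polynomial time. Write $g\prec0$ if the first non-zero entry of $\Lambda g$ is negative. For every $g\ne0$, exactly one of $g\prec0$ and $-g\prec0$ holds. Define

$$
R(x,\xi)=v^\top y(x,\xi),\qquad F(x)=\inf_{\mathbb P\in\mathcal A}\mathbb E_{\mathbb P}[R(x,\xi)],
$$

where the expectations are assumed to be finite. Both functions are non-negative. In either version, the leader maximizes $F(x)-q^\top x$.

We will use the following classical fact.

**Proposition 2.1** (Conformal Decomposition [24]). *Every $g$ with $Ag=0$ is a finite sum of circuits $g^k$ of $A$ such that $\sum_k(g^k)^+=g^+$ and $\sum_k(g^k)^-=g^-$.*

## 3. Linear Bounds on the Leader's Revenue

One response of the follower yields a linear bound on the revenue of every other capacity vector. The slope of this bound depends only on which resources the follower exhausts. Define

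$$
\sigma_i(x,\xi)=\begin{cases}w_i&\text{if }(Uy(x,\xi))_i=x_i,\\ 0&\text{otherwise.}\end{cases}
$$

**Theorem 3.1.** *Under Assumptions 1–3, for all $x,z\in\mathbb R^d_+$ and every $\xi$,*

$$
\sigma(x,\xi)^\top x\le R(x,\xi) \tag{3.1}
$$

*and*

$$
R(z,\xi)\le(1+\beta)\,R(x,\xi)+\alpha\,\sigma(x,\xi)^\top z. \tag{3.2}
$$

*Proof.* Write $y=y(x,\xi)$, $y'=y(z,\xi)$ and $\sigma=\sigma(x,\xi)$. Inequality (3.1) follows from

$$
\sigma^\top x=\sigma^\top Uy\le w^\top Uy\le v^\top y .
$$

For (3.2), decompose $y'-y=\sum_kg^k$ as in Proposition 2.1, and let $g$ be one of the circuits $g^k$. For $t\in[0,1]$, every coordinate of $y+tg$ and of $y'-tg$ lies between the corresponding coordinates of $y$ and $y'$. Both points are therefore non-negative, and both satisfy the equations in (1.1).

Suppose first that $g\prec0$. Then $y+tg$ is lexicographically better than $y$, so it must violate the capacities $x$ for every $t\in(0,1]$. Hence some resource $i$ has $(Uy)_i=x_i$ and $(Ug)_i>0$. By (2.1) and $U\ge0$,

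$$
v^\top g\le\alpha\,w_i(Ug)_i\le\alpha\,\sigma^\top Ug^+ .
$$

Suppose next that $-g\prec0$. Then $y'-g$ is lexicographically better than $y'$, so it must violate the capacities $z$. Hence $(Ug)_i<0$ for some $i$, and (2.1) gives

$$
v^\top g\le\beta\,w_i\,|(Ug)_i|\le\beta\,w^\top Ug^- .
$$

Both bounds are non-negative, so in either case $v^\top g\le\alpha\sigma^\top Ug^++\beta w^\top Ug^-$. We sum this inequality over all circuits and use $(y'-y)^+\le y'$ and $(y'-y)^-\le y$ to obtain

$$
v^\top y'-v^\top y\ \le\ \alpha\,\sigma^\top Uy'+\beta\,w^\top Uy\ \le\ \alpha\,\sigma^\top z+\beta\,v^\top y .
$$

This is (3.2). ∎

**Corollary 3.2.** *Under Assumptions 1–3, there is a concave function $\widehat F$ on $\mathbb R^d_+$ with $F\le\widehat F\le\kappa F$.*

*Proof.* Set

$$
\widehat F(z)=\inf_{x\ge0,\ \mathbb P\in\mathcal A}\ \mathbb E_{\mathbb P}\big[(1+\beta)R(x,\xi)+\alpha\,\sigma(x,\xi)^\top z\big].
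$$

This is an infimum of affine functions of $z$. It dominates $F$ by (3.2). Choosing $x=z$ and applying (3.1) gives $\widehat F(z)\le\kappa F(z)$. ∎

**Remark 1.** *Affine decision rules are optimal for two-stage robust linear programs with right-hand side uncertainty in a simplex [4]. Corollary 3.2 gives a bilevel counterpart of the kind asked for in [28]. Suppose that the follower's data are deterministic. Let the leader choose $x(\xi)\ge0$ after observing a point $\xi$ of a simplex, subject to linear constraints in $(x,\xi)$. Interpolating any feasible policy between the vertices gives a feasible affine rule. By concavity of $\widehat F$, this rule retains at least a fraction $1/\kappa$ of the policy's worst-case revenue.*

## 4. Polynomial-Time Bounds for Discrete Distributions

The vector $\sigma$ need not be a supergradient of any function. It can nevertheless drive the ellipsoid method, because the following lemma places no consistency requirement on the directions it receives.

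**Lemma 4.1.** *Suppose that a subroutine returns, for each rational $x\in\mathcal X$, a vector $p(x)$ of encoding length at most $\varphi$. Given $\varepsilon>0$, one can compute points $x^1,\dots,x^J\in\mathcal X$ such that*

$$
\min_{j\le J}\ p(x^j)^\top(z-x^j)\le\varepsilon\qquad\forall z\in\mathcal X .
$$

*The number of calls and the remaining running time are polynomial in $\varphi$ and the encoding lengths of $\mathcal X$ and $\varepsilon$.*

Lemma 4.1 is a variant of arguments in [20, 21], and we prove it in Appendix A. The next proposition allows inexact evaluations, which we need in Sections 5 and 7.

**Proposition 4.2.** *Fix $a,\varepsilon>0$. Let $f:\mathcal X\to\mathbb R$ and $\sigma:\mathcal X\to\mathbb R^d$ satisfy $\sigma(x)^\top x\le f(x)$. Suppose that a subroutine returns estimates $\tilde f(x)$ and $\tilde\sigma(x)$, the latter of encoding length at most $\varphi$, such that*

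$$
|\tilde f(x)-f(x)|\le\varepsilon,\qquad|(\tilde\sigma(x)-\sigma(x))^\top(x'-x)|\le\varepsilon\quad\forall x'\in\mathcal X. \tag{4.1}
$$

*Then polynomially many calls and operations yield $\hat x\in\mathcal X$ with*

$$
f(\hat x)-q^\top\hat x\ \ge\ \rho/\kappa_a-a\,q^\top z-4\varepsilon
$$

*for every pair $(z,\rho)$ such that $az\in\mathcal X$ and*

$$
\rho\le(1+\beta)f(x)+\alpha\,\sigma(x)^\top z\qquad\forall x\in\mathcal X. \tag{4.2}
$$

*Proof.* Apply Lemma 4.1 with $p(x)=\tilde\sigma(x)-\mu q$, where $\mu=a\kappa_a/\alpha$. Let $\hat x$ maximize $\tilde f(x)-q^\top x$ over the resulting points.

Fix $(z,\rho)$ as in the statement. Since $az\in\mathcal X$, one of the points, say $x$, satisfies $p(x)^\top(az-x)\le\varepsilon$. Together with (4.1) and $\sigma(x)^\top x\le f(x)$, this gives

$$
a\,\sigma(x)^\top z\le f(x)+\mu\,q^\top(az-x)+2\varepsilon .
$$

Substituting into (4.2), we find

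$$
\rho\le\kappa_a\big[f(x)+q^\top(az-x)\big]+2\varepsilon\alpha/a .
$$

As $\alpha/a\le\kappa_a$, it follows that $f(x)-q^\top x\ge\rho/\kappa_a-aq^\top z-2\varepsilon$. Selecting $\hat x$ by its estimated value loses at most another $2\varepsilon$. ∎

**Theorem 4.3.** *Let Assumptions 1–3 hold. Suppose that $\xi$ takes finitely many explicitly listed values and that $\mathcal A$ is a polytope of probability vectors. For each of $\mathcal O$ and $\mathcal P$ and every $\varepsilon\in(0,1)$, the following can be computed deterministically in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(i) If $q=0$, a point $\hat x\in\mathcal X$ with*

$$
F(\hat x)\ \le\ \sup_{z\in\mathcal X}F(z)\ \le\ \frac{\kappa}{1-\varepsilon}\,F(\hat x).
$$

*The algorithm does not need to know $\alpha$ or $\beta$.*

*(ii) For any $q$ and given $\alpha$, $\beta$ and $a>0$, a point $\hat x\in\mathcal X$ with*

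$$
F(\hat x)-q^\top\hat x\ \ge\ \frac{F(z)}{\kappa_a}-a\,q^\top z-\varepsilon\qquad\text{whenever }az\in\mathcal X. \tag{4.3}
$$

*Proof.* Given a rational $x\in\mathcal X$, compute the follower's response in every scenario. Next, compute a vertex $\mathbb P_x$ of $\mathcal A$ that attains the infimum in $F(x)$, and set $\sigma(x)=\mathbb E_{\mathbb P_x}[\sigma(x,\xi)]$. Each entry of $\sigma(x)$ is $w_i$ times a sum of coordinates of a vertex of $\mathcal A$. Its encoding length is therefore polynomially bounded, uniformly in $x$. Since $F(z)\le\mathbb E_{\mathbb P_x}[R(z,\xi)]$, Theorem 3.1 implies

$$
\sigma(x)^\top x\le F(x),\qquad F(z)\le(1+\beta)F(x)+\alpha\,\sigma(x)^\top z\quad\forall z\ge0. \tag{4.4}
$$

Assertion (ii) now follows from Proposition 4.2 with $f=F$, $\rho=F(z)$ and tolerance $\varepsilon/4$.

For assertion (i), consider any points $x^1,\dots,x^J\in\mathcal X$ and the number

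$$
\ell=\max_{z\in\mathcal X}\ \min_{j\le J}\ \sigma(x^j)^\top z\ \ge 0.
$$

It is the value of a linear program in $d+1$ variables whose rows have polynomially bounded encoding length. Hence $\ell=0$ or $\ell\ge2^{-L}$, where $L$ is a polynomial in the input size that does not depend on the points or on $J$.

Generate the points by Lemma 4.1 with $p=\sigma$ and tolerance $\varepsilon2^{-L}$, and let $\hat x$ be the one with the largest value of $F$. The lemma and the first inequality in (4.4) give $\ell\le F(\hat x)+\varepsilon2^{-L}$. Thus $(1-\varepsilon)\ell\le F(\hat x)$. Every $z\in\mathcal X$ has $\sigma(x^j)^\top z\le\ell$ for some $j$, so the second inequality in (4.4) yields

$$
F(z)\le(1+\beta)F(\hat x)+\alpha\ell\le\frac{\kappa}{1-\varepsilon}F(\hat x). \qquad ∎
$$

Theorem 4.3 brackets $\mathcal O$ and $\mathcal P$ separately, so its accuracy is unaffected by the gap between them. It uses neither integer variables nor big-$M$ constants. In the robust case it returns a single capacity vector, with no randomization by the leader.

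A limit on investment can be included in $\mathcal X$. If investment is charged in the objective instead, the parameter $a$ in (4.3) trades revenue against cost. When $F(z)>\alpha\,q^\top z>0$,

$$
\max_{a>0}\Big\{\frac{F(z)}{\kappa_a}-a\,q^\top z\Big\}=\frac{\big(\sqrt{F(z)}-\sqrt{\alpha\,q^\top z}\big)^2}{1+\beta}.
$$

Running the algorithm with the maximizing $a$ guarantees this profit up to $\varepsilon$, provided that $az\in\mathcal X$.

**Remark 2.** *The scenario list cannot be replaced by an arbitrary polyhedral uncertainty set. Let $\mathcal X=\{\mathbf e\}$, and let the follower maximize the leader's revenue $\mathbf e^\top y$ subject to $0\le y\le x$, $y\le\xi$ and $y\le\mathbf e-\xi$. Here $\kappa=2$. The worst-case revenue over a polytope $\Xi\subseteq[0,1]^d$ vanishes exactly when $\Xi$ contains a binary point. Estimating it within any factor is therefore NP-hard.*

## 5. Extension to General Distributions

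For a single distribution, access to samples is enough. We need no density, no independence among the components of $\xi$, and no continuity of the follower's response.

**Theorem 5.1.** *Let Assumptions 1–3 hold with $\mathcal A=\{\mathbb P\}$. Suppose that $R(x,\xi)\le M$ and $w^\top x\le M$ for all $x\in\mathcal X$ and all $\xi$. Given $\alpha,\beta,M$ and $a,\varepsilon,\delta>0$, one can compute $\hat x\in\mathcal X$ that satisfies (4.3) with probability at least $1-\delta$. The numbers of samples, follower problems solved and further operations are polynomial in $M/\varepsilon$, $\log(1/\delta)$ and the encoding length of the deterministic input.*

*Proof.* The vector $\sigma(x)=\mathbb E[\sigma(x,\xi)]$ satisfies (4.4), and $\sigma_i(x)/w_i$ is the probability that resource $i$ is exhausted. Put $\varepsilon'=\varepsilon/4$. At each query $x$, use fresh samples to estimate $F(x)$ within $\varepsilon'$ and each of these probabilities within $\varepsilon'/(4M)$. Round the estimated probabilities to multiples of $\varepsilon'/(4M)$. Then

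$$
|(\tilde\sigma(x)-\sigma(x))^\top(x'-x)|\le\frac{\varepsilon'}{2M}\,w^\top(x'+x)\le\varepsilon'\qquad\forall x'\in\mathcal X .
$$

The rounding bounds the encoding length of $\tilde\sigma(x)$ independently of the sample size. It thus provides an a priori polynomial bound $J$ on the number of queries in Proposition 4.2. By Hoeffding's inequality and a union bound, $O((M/\varepsilon)^2\log(2dJ/\delta))$ samples per query make all estimates accurate with probability at least $1-\delta$. Proposition 4.2 completes the proof. ∎

## 6. Optimality of the Approximation Factor

We now show that the factor $\kappa_a$ cannot be improved for any values of the parameters.

An instance of *$h$-ary label cover* consists of a regular $h$-uniform hypergraph $(\mathcal V,\mathcal E)$, a set $\Sigma$ of labels, a set $\Gamma$ of colors, and maps $\pi_{e,u}:\Sigma\to\Gamma$ for $u\in e\in\mathcal E$. Under a labeling $l:\mathcal V\to\Sigma$, vertex $u$ shows the color $\pi_{e,u}(l(u))$ on edge $e$.

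**Proposition 6.1** ([1, Proposition 3.2]; see also [7]). *For every integer $h\ge2$ and every $\delta>0$, it is NP-hard to distinguish the following cases.*

- *YES: under some labeling, the vertices of each edge all show the same color on it.*
- *NO: under every labeling, at most a fraction $\delta$ of the edges have two vertices that show the same color.*

**Theorem 6.2.** *Fix rational $\alpha\ge1$, $\beta\ge0$ and $a,\varepsilon>0$. Consider instances that satisfy Assumptions 1–3 and have one scenario, $q=0$ and a downward closed set $\mathcal X$ described with auxiliary variables. It is NP-hard to distinguish the following cases.*

*(i) For some $z$ with $az\in\mathcal X$, every optimal response yields revenue at least $\kappa_a-\varepsilon$.*

*(ii) For every $x\in\mathcal X$, every optimal response yields revenue at most $1+\varepsilon$.*

*In particular, unless $\mathrm P=\mathrm{NP}$, neither $\mathcal O$ nor $\mathcal P$ has a polynomial-time approximation with a constant ratio above $1/\kappa$ on this class.*

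*Proof.* Set $\eta=\varepsilon/(2\kappa)$ and $B=\max\{1,a(1+\beta)\}$. Choose $h$ and $\delta$ such that $(B/\eta)^2(1/h+\delta)\le\eta$, and take a label cover instance with these parameters.

*The follower.* His problem consists of one independent block for each edge $e$. Within a block we omit the index $e$. Every color $\gamma$ has two resources, with capacities $x_\gamma$ and $x'_\gamma$, and four non-negative activities:

| Activity | Resource used per unit | Upper bound | Follower's gain | Leader's revenue |
|---|---|---|---|---|
| $y^1_\gamma$ | $1$ unit of $x_\gamma$ | $\eta$ | $4$ | $1$ |
| $y^2_\gamma$ | $1$ unit of $x_\gamma$ | $1/a$ | $1$ | $\alpha$ |
| $y^3_\gamma$ | $1$ unit of $x'_\gamma$ | $\eta$ | $2$ | $1$ |
| $y^4_\gamma$ | $1+\beta$ units of $x'_\gamma$ | none | $1$ | $1+\beta$ |

The follower maximizes his gain subject to the capacities, the upper bounds and the market constraint

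$$
\sum_{\gamma\in\Gamma}(y^1_\gamma+y^3_\gamma+y^4_\gamma)\le1. \tag{6.1}
$$

Adding slacks to the upper bounds and to (6.1) gives the system $Ay=b$. Assumptions 1 and 2 hold with $w=\mathbf e$.

Apart from the slacks of the upper bounds, a circuit either changes a single $y^2_\gamma$ or exchanges two variables of (6.1), one of which may be its slack. The multipliers are as follows.

- Changing $y^2_\gamma$ gives $\alpha$.
- Exchanging an activity with the slack gives $1$.
- Exchanging two activities of equal revenue gives $0$.
- For $\beta>0$, exchanging some $y^4_\gamma$ with an activity of revenue $1$ gives $-\beta$ and $\beta/(1+\beta)$ if their resources differ, and $1$ if they coincide.

Thus Assumption 3 holds.

*The leader.* Given probability vectors $\lambda_u$ on $\Sigma$ for $u\in\mathcal V$, define

$$
p_{e\gamma}=\frac1h\sum_{u\in e}\lambda_u\big(\pi_{e,u}^{-1}(\gamma)\big).
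$$

Let $\mathcal X$ consist of all capacities that satisfy, for some $\lambda$,

$$
0\le x_{e\gamma}\le p_{e\gamma},\qquad0\le x'_{e\gamma}\le a(1+\beta)\,p_{e\gamma}\qquad\forall e,\gamma .
$$

This set is downward closed, and $\sum_\gamma x_{e\gamma}\le1$ in every block.

*YES case.* In each block, let $\gamma$ be the color shown under the good labeling. Set $z_\gamma=1/a$ and $z'_\gamma=1+\beta$, and set all other capacities to zero. Then $az\in\mathcal X$.

An optimal response exhausts $z_\gamma$, since otherwise $y^2_\gamma$ could be increased. Hence $y^2_\gamma\ge1/a-\eta$. Constraint (6.1) is tight as well, since otherwise $y^3_\gamma+(1+\beta)y^4_\gamma<1+\beta$ and $y^4_\gamma$ could be increased. Hence $y^4_\gamma\ge1-2\eta$. The block therefore earns at least

$$
\alpha(1/a-\eta)+(1+\beta)(1-2\eta)\ \ge\ \kappa_a-2\eta\kappa\ =\ \kappa_a-\varepsilon .
$$

*NO case.* Fix a point of $\mathcal X$ and a corresponding $\lambda$. Call a block *flat* if none of its capacities exceeds $\eta$. We claim that an optimal response in a flat block has $y^2=y^4=0$.

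If $y^4_\gamma>0$, then $y^3_\gamma<\eta$. Moving a small amount from $y^4_\gamma$ to $y^3_\gamma$ is feasible and increases the gain.

If $y^2_\gamma>0$, then $y^1_\gamma<\eta$ and $\sum_{\gamma'}y^1_{\gamma'}<1$. Move a small amount from $y^2_\gamma$ to $y^1_\gamma$. If (6.1) is tight, also reduce a positive activity of the third or fourth kind by the same amount. The gain increases by at least $4-1-2=1$ per unit moved.

This proves the claim, so a flat block earns at most $1$. Any other block earns at most $(1+\beta)+\alpha=\kappa$.

It remains to count the blocks that are not flat. Draw the labels independently from the distributions $\lambda_u$. Expanding the square and separating the $h$ diagonal terms gives

$$
\sum_\gamma p_{e\gamma}^2\le\frac1h+\Pr[\text{two vertices of }e\text{ show the same color}].
$$

The average of the right-hand side over $e$ is at most $1/h+\delta$. A block that is not flat has $p_{e\gamma}>\eta/B$ for some $\gamma$. By Markov's inequality, the fraction of such blocks is at most $\eta$. The average revenue per block is thus at most $1+\eta\kappa\le1+\varepsilon$.

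Dividing $v$ and $w$ by $|\mathcal E|$ leaves the multipliers unchanged and gives the two cases of the theorem. The last assertion is the case $a=1$. ∎

The construction also shows that Corollary 3.2 is sharp. Take a single block with $a=1$ and $|\Gamma|\ge(1+\beta)/\eta$. The capacity vector from the YES case earns at least $\kappa-\varepsilon$ for each color. The average of these vectors over all colors is flat and earns at most $1$.

## 7. Binary Location Decisions of a Market Entrant

For binary decisions, a bound on $\kappa$ is not sufficient. In Example 3 with $\Delta=2$, let the resources and customer classes be the vertices and edges of a graph. Opening $r$ resources of ample capacity then encodes the densest $r$-subgraph problem, which has no constant-factor approximation under the exponential time hypothesis [18]. We show that the market entry model of [28, § 7] has enough additional structure to avoid this obstacle.

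An entrant opens stores at a set $X\subseteq\{1,\dots,d\}$ of at most $r$ sites and pays $q(X)=\sum_{i\in X}q_i$, where $q\ge0$. The follower meets the random demands at minimum transportation cost from these stores and those of an incumbent. All stores have finite capacities, and the incumbent can cover the total demand. In [28], shipments may exceed demand, which makes no difference when costs are positive. We assume a common margin and normalize it to $1$.

Fix either tie-breaking rule of Section 2. Let $s_i(X)$ be the expected sales of store $i\in X$, and let $S(X)=\sum_{i\in X}s_i(X)$. The entrant maximizes $S(X)-q(X)$.

**Example 4.** *Linear decision rules offer no approximation guarantee for this problem. Let one customer have a demand that is uniform on $[0,1]$. The incumbent has a store of capacity $0.8$ at distance $1$ and a store of capacity $1$ at distance $3$. The only candidate site has distance $2$, capacity $1$ and opening cost $0.01$. Entry yields expected sales of $0.02$ and is profitable.*

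*The conservative linear decision rule bound of [28] is valid for all distributions with the same support and the same first two moments. These include the mixtures that give positive weight to the uniform distribution and the rest to the symmetric two-point distribution on $\frac12\pm\frac1{\sqrt{12}}$. Both points lie below $0.8$, so the expected sales under such mixtures can be arbitrarily small. The bound therefore credits the store with no revenue and advises against entry.*

The additional structure is that stores are substitutes.

**Lemma 7.1.** *If $X\subseteq X'$, then $S(X)\le S(X')$ and $s_i(X')\le s_i(X)$ for all $i\in X$.*

This is an instance of substitution in network flows [10], and we prove it for our tie-breaking rules in Appendix A. In choice theory, the two properties are known as regularity. They do not imply that $S$ is submodular [3].

**Theorem 7.2.** *Consider the optimistic or pessimistic market entry problem with a common margin, and suppose that no store can sell more than $M$ units. A randomized algorithm returns a set $X$ with $|X|\le r$ such that, with probability at least $1-\delta$,*

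$$
S(X)-q(X)\ \ge\ \frac a{1+a}\,S(O)-a\,q(O)-\varepsilon \tag{7.1}
$$

*for all sets $O$ and all $a>0$ with $a|O|\le r$. The numbers of samples, follower problems solved and further operations are polynomial in the input size, $r$, $M/\varepsilon$ and $\log(1/\delta)$.*

*If $q=0$ and the scenarios are listed explicitly, the algorithm yields a $(\frac12-\varepsilon)$-approximation in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Let $\mathcal X=\{x\ge0:\mathbf e^\top x\le r\}$. For $x\in\mathcal X$, draw $r$ independent tickets. Each names site $i$ with probability $x_i/r$ and is blank with the remaining probability. Let $X$ be the set of sites named by all tickets and $X'$ the set named by the first $r-1$. Let $n_i$ count how many of the first $r-1$ tickets name $i$. Define

$$
f(x)=\mathbb E[S(X)],\qquad\sigma_i(x)=\mathbb E\Big[\frac{s_i(X'\cup\{i\})}{1+n_i}\Big].
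$$

Divide the sales of each store in $X$ equally among the tickets that name it. The last ticket receives $\sigma(x)^\top x/r$ in expectation, and by symmetry so does every other ticket. Hence $\sigma(x)^\top x=f(x)$. For any set $O$, Lemma 7.1 gives

$$
S(O)\le S(O\cup X')\le S(X')+\sum_{i\in O\setminus X'}s_i(X'\cup\{i\}).
$$

We have $S(X')\le S(X)$, and $n_i=0$ for $i\notin X'$. Taking expectations yields $S(O)\le f(x)+\sum_{i\in O}\sigma_i(x)$. Thus (4.2) holds with $\alpha=1$, $\beta=0$, $\rho=S(O)$ and $z$ the indicator vector of $O$.

Put $\varepsilon'=\varepsilon/8$. The values $f(x)$ and $\sigma_i(x)$ are means of random variables in $[0,rM]$ that we can sample. As in Theorem 5.1, rounded sample averages satisfy (4.1) with tolerance $\varepsilon'$ and high probability. For a given $a$, Proposition 4.2 then produces a point $\hat x$ whose random set $X$ satisfies

$$
\mathbb E[S(X)-q(X)]\ \ge\ f(\hat x)-q^\top\hat x\ \ge\ \frac a{1+a}S(O)-a\,q(O)-4\varepsilon'
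$$

whenever $a|O|\le r$.

If the expectation on the left is negative, the empty set does better. Otherwise, since profits are at most $rM$, a draw of $X$ has profit at least this expectation minus $\varepsilon'$ with probability at least $\varepsilon'/(rM+\varepsilon')$. Polynomially many draws contain such a set with high probability.

Repeat the procedure for every multiple $a$ of $\varepsilon'/(dM)$ in $(0,r]$. Because $S(O)\le dM$, rounding $a$ down to this grid, or to zero, costs at most $\varepsilon'$ in (7.1). Finally, estimate the profits of all drawn sets within $\varepsilon'$ and return the best one, including the empty set among the candidates. This costs at most $2\varepsilon'$, so the total error is at most $8\varepsilon'=\varepsilon$. A union bound over the polynomially many steps controls the failure probability.

For an explicit scenario list, expectations over $\xi$ can be computed exactly, and only the tickets need to be sampled. The argument then works with $M=\max_iS(\{i\})$. If $q=0$, this number is at most the optimal value, and we may assume $r\le d$. The choice $a=1$ with additive error $\varepsilon M$ proves the last assertion. ∎

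The whole curve $a/(1+a)$ is optimal, already for the nominal problem.

**Theorem 7.3.** *Fix $\varepsilon\in(0,1)$. Given an integer $r_0$ and a market entry instance with deterministic demands, a common margin and metric transportation costs, it is NP-hard to distinguish the following cases.*

*(i) Some set of $r_0$ sites sells at least $1-\varepsilon$ under every optimal response.*

*(ii) Every set $X$ sells at most $\dfrac{|X|}{r_0+|X|}+\varepsilon$ under every optimal response.*

*Proof.* Choose integers $h\ge1/\varepsilon$ and $K\ge2/\varepsilon$. Put $T=4h/\varepsilon^2$ and $\delta=\varepsilon/(4T^2)$. Take a label cover instance with parameters $h$ and $\delta$, and set $r_0=|\mathcal V|$. We first describe the follower's problem as a flow problem and then convert it into a transportation problem.

*The network.* The candidate sites are the pairs $(u,l)\in\mathcal V\times\Sigma$. Each has capacity $Kh|\mathcal E|$, which never restricts the flow. For each edge $e$ we create the following nodes, where $\theta,j\in\{1,\dots,K\}$, $u\in e$ and $\gamma\in\Gamma$.

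- A *gate* $(e,\theta,u,\gamma)$ of capacity $1$ is fed by the sites $(u,l)$ with $\pi_{e,u}(l)=\gamma$. We call $\theta$ its *type*.
- A *broker* $(e,\theta,\gamma)$ of capacity $1$ is fed by the gates $(e,\theta,u,\gamma)$, $u\in e$.
- A *market* $(e,j)$ of capacity $h$ is fed by all brokers of $e$, and directly by the gates of $e$ that have type $j$.

A unit of flow from an open site through a gate of type $\theta$ to market $(e,j)$ gives the follower the gain $\theta-j+\frac12$. He maximizes his total gain, and the entrant's sales equal the total flow. The problem separates by edges, and each edge carries at most $Kh$ units. A gate is *active* if it is fed by an open site.

*YES case.* Open the $r_0$ sites of the good labeling and fix an edge $e$. There are $h$ active gates of each type, and they share one broker. Hence at most $K$ units pass through brokers.

Let $D_\theta$ be the direct flow into market $(e,\theta)$ and $I_\theta$ the brokered flow into it. Let $B_\theta$ be the brokered flow out of gates of type $\theta$. Direct flow has positive gain, so either market $(e,\theta)$ is full or all active gates of type $\theta$ are full. In both cases $D_\theta+B_\theta\ge h-I_\theta$. Summing over $\theta$ shows that the edge carries at least $Kh-K\ge(1-\varepsilon)Kh$ units.

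*NO case.* Fix $X$, and let $n_e$ be the number of open sites $(u,l)$ with $u\in e$. Since the hypergraph is regular, the average of $n_e/h$ over the edges equals $|X|/r_0$. Say that $e$ has a *collision* if two distinct vertices of $e$ have open labels that show the same color on $e$.

Consider an edge without a collision. Every active gate then has its own broker and can send its full capacity to any market. The follower therefore faces $K$ types, each with the same supply $m_e\le n_e$, and $K$ markets of capacity $h$. Suppose that an optimal flow has volume $W>0$. Let $\theta_0$ be the lowest type that ships and $j_0$ the highest market that receives.

We claim that $j_0\le\theta_0$. Otherwise, flow from $\theta_0$ to $j_0$ has negative gain and does not occur. There are then positive flows $\theta_0\to j$ and $\theta\to j_0$ with $j\ne j_0$ and $\theta\ne\theta_0$. Reducing both by a small amount and adding that amount to $\theta\to j$ increases the gain by $j_0-\theta_0-\frac12>0$ per unit, a contradiction.

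It follows that $W\le hj_0\le h\theta_0$ and $W\le n_e(K+1-\theta_0)$. Therefore $W/h+W/n_e\le K+1$, and so

$$
\frac W{Kh}\le\phi(n_e/h)+\frac1K,\qquad\text{where }\phi(t)=\frac t{1+t}. \tag{7.2}
$$

Suppose now that $|X|\le r_0/\varepsilon$. By Markov's inequality, at most a fraction $\varepsilon/4$ of the edges have $n_e>T$. Give each vertex an independent uniformly random open label, or an arbitrary label if it has none. On an edge with a collision and $n_e\le T$, two vertices then show the same color with probability at least $T^{-2}$. The fraction of such edges is thus at most $\delta T^2=\varepsilon/4$.

Altogether, at most a fraction $\varepsilon/2$ of the edges have a collision. By (7.2) and concavity of $\phi$, the total flow is at most

$$
Kh|\mathcal E|\,\big(\phi(|X|/r_0)+\varepsilon\big).
$$

For $|X|>r_0/\varepsilon$ this bound holds trivially, because $\phi(|X|/r_0)\ge1-\varepsilon$.

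*Conversion to a transportation problem.* Replace each gate, broker and market $\nu$ by a customer and an incumbent store. The customer's demand and the store's capacity both equal the capacity of $\nu$. Set $G=K+2$. Shipping from store $\nu$ to its own customer costs $G$ if $\nu$ is a market and $0$ otherwise. Each arc $\nu\to\nu'$ becomes a link from store $\nu$ to customer $\nu'$, with the following positive cost:

| Arc | Cost |
|---|---|
| site to gate, or gate to broker | $1$ |
| gate to market | $G-\frac32$ |
| broker $(e,\theta,\gamma)$ to market $(e,j)$ | $G-\frac52-\theta+j$ |

Consider a plan that uses only these links. Store $\nu$ supplies its own customer with whatever the incoming arcs do not. Such plans therefore correspond to arc flows in which the inflow of each gate, broker and market is at most its capacity and at least its outflow.

Decompose such a flow into paths that start at open sites. A path that stops before reaching a market has positive cost and saves nothing, so it does not occur at an optimum. A path through a gate of type $\theta$ to market $(e,j)$ costs $G-(\theta-j+\frac12)$ and saves $G$. Hence the optimal plans correspond exactly to the flows of maximum gain, and the entrant's sales equal the flow volume.

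Give all remaining links a cost $L$ larger than $2G$ times the total number of stores and customers. No optimal plan uses such a link. To see this, subtract a plan that does from the plan in which every incumbent store serves its own customer, and decompose the difference conformally into cycles. A cycle that reduces the expensive link increases only links of cost at most $G$, so it lowers the total cost.

Now add $L$ to every cost. Demands are met exactly, so the optimal plans do not change. All costs then lie in $[L,2L]$. Setting the distances between distinct stores and between distinct customers to $L$ gives a metric. Finally, divide all demands and capacities by $Kh|\mathcal E|$. ∎

For $q=0$ and $r=r_0$, Theorem 7.3 rules out every constant ratio above $1/2$. Capacities thus lower the entrant's approximation threshold from $1-1/e$ to $1/2$.

The theorem also settles the trade-off with opening costs. Charge $Q/r_0$ per site and allow $r$ stores. In case (ii), no set earns more than

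$$
\max_{0\le a\le r/r_0}\Big\{\frac a{1+a}-aQ\Big\}+\varepsilon .
$$

In case (i), Theorem 7.2 guarantees the same maximum up to an arbitrarily small error. Hence no fixed positive fraction of $S(O)$ can be added to the right-hand side of (7.1), unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For $Q<1$ and $r=r_0$, the optimal profit is at least $1-Q-\varepsilon$ in case (i) and at most $(1-\sqrt Q)^2+\varepsilon$ in case (ii). Taking $Q$ close to $1$ and then $\varepsilon$ small shows that profit itself admits no constant ratio. This explains why (7.1) treats sales and costs separately.

## 8. Conclusion

When a leader supplies optional continuous capacity and is paid for its use, her revenue is concave up to the factor $\kappa=1+\alpha+\beta$. Over the class of instances with these multiplier bounds, the same factor is the exact limit of polynomial-time approximation. The limit is unchanged by pessimistic tie-breaking, by finitely many scenarios, or by polyhedral ambiguity about their probabilities. For binary market entry with a common margin, the threshold is $1/2$, and the optimal trade-off with opening costs is given by the curve $a/(1+a)$.

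These are worst-case statements, and particular subclasses may admit better ratios. We do not know whether planar distances make the entrant's problem easier, or whether Theorem 7.2 can be derandomized. We have not tested the algorithms numerically.

## Appendix A. Proofs

*Proof of Lemma 4.1.* We use the following result [11, Theorem 6.4.1]. Suppose that a polyhedron in $\mathbb R^d$ can be described by inequalities of encoding length at most $\varphi'$ each and is given by a strong separation oracle. Then a deterministic algorithm finds a point of the polyhedron or asserts that it is empty, in oracle time polynomial in $d$ and $\varphi'$.

Run this algorithm and answer a query $x$ as follows. If $x\notin\mathcal X$, return a violated constraint of $\mathcal X$. If $x\in\mathcal X$ and $p(x)=0$, stop, because $x$ alone satisfies the lemma. Otherwise, return the inequality $p(x)^\top z\ge t(x)$, where $t(x)$ is the smallest multiple of $\varepsilon$ strictly above $p(x)^\top x$. As $\mathcal X$ is bounded, all returned inequalities have encoding length at most some polynomially bounded $\varphi'$.

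Every query violates the inequality returned for it. The answers are therefore valid for the empty polyhedron, and the algorithm asserts emptiness after polynomially many steps. The same answers are valid for the polyhedron defined by all returned inequalities, so that polyhedron is empty too.

Let $x^1,\dots,x^J$ be the queries that lie in $\mathcal X$. Every $z\in\mathcal X$ must violate one of their inequalities. For this $j$,

$$
p(x^j)^\top z<t(x^j)\le p(x^j)^\top x^j+\varepsilon. \qquad ∎
$$

*Proof of Lemma 7.1.* It suffices to treat a fixed scenario and $X'=X\cup\{k\}$ with $k\notin X$. Add a root node with an arc to every store, carrying the total sales of that store. Let $y$ and $y'$ be the responses to $X$ and $X'$. Their difference $y'-y$ is a circulation, which we decompose conformally into cycles.

Suppose that a cycle $g$ avoids the root arc of store $k$. By conformality, $y+g$ is feasible for $X$ and $y'-g$ is feasible for $X'$. One of $g\prec0$ and $-g\prec0$ holds, which contradicts the optimality of $y$ or of $y'$.

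Hence every cycle uses the root arc of $k$. It increases this arc, because $k$ sells nothing under $y$. It decreases exactly one other root arc by the same amount. No store other than $k$ gains sales, and the entrant's other stores together lose at most what $k$ gains. ∎
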